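\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Search}{\operatorname{Search}}
\numberwithin{equation}{section}

\title{Learn online, or not at all:\\
Stochastic optimization when only the risk is convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a convex risk can be minimized from samples if the sampled
losses are Lipschitz but need not be convex. A single pass of an online
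gradient method solves this problem whenever the domain admits vanishing
regret. We prove the converse for every family of bounded convex domains and
norms. If regret does not vanish uniformly over the family, then no learner
succeeds, even one that sees every sampled loss in full and reuses it at will.
The proof resembles the stability analysis of Hardt, Recht and Singer, with
the loss in place of the algorithm.

For monotone vectors in $[0,1]^d$ under the maximum norm, we obtain explicit
bounds. At any small fixed accuracy the sample complexity is
$(\log\log d)^{\Theta(1)}$. In comparison, it is constant when each loss is
convex, and it is $(\log d)^{1-o(1)}$ for methods that take one gradient per
example.
\end{abstract}

\section{Introduction}

Stochastic convex optimization has two standard formulations. In learning
theory it is usual to assume that the loss of every example is a convex
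function of the model~\cite{SSSS10}. In stochastic approximation one assumes
only that the \emph{risk}, the expected loss, is convex~\cite{NY83,NJLS09}.
One pass of stochastic gradient or mirror descent has the same guarantee in
both formulations, because it needs nothing more than unbiased subgradients of
the risk.

That guarantee comes from a regret bound, which holds even for adversarial
gradients. Some domains admit no dimension-free regret bound although they are
statistically simple. The monotone vectors in $[0,1]^d$, with losses that are
Lipschitz in the maximum norm, are an example. Linear losses on this domain
can be learned at the rate $1/\sqrt n$ from $n$ examples, whatever $d$ is. On
such a domain one would hope to minimize any convex risk by making many passes
over the data, or by some other use of the whole sample. We show that this is
impossible:
\begin{center}
\emph{If only the risk is known to be convex, then dimension-free learning\\
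is possible exactly when dimension-free online learning is.}
\end{center}

The statement is about information. The learner receives $n$ entire functions
and has unlimited computation. Lower bounds on the number of gradient queries
do not apply to such a learner, since it can query one example at every point
of the domain. Moreover, the risk must be exactly convex, and each sampled
loss must be unbiased for it everywhere and Lipschitz with a constant that
does not depend on $n$.

We meet these requirements with an argument resembling one of Hardt, Recht and
Singer~\cite{HRS16}. They run stochastic gradient descent on two data sets
that differ in one example. Any given step is unlikely to touch that example,
and non-expansive updates limit the damage when it does. In our setting the roles
of model and data are exchanged. Our loss is computed, by non-expansive operations, from a
damaged description of the risk. Its evaluation at any given model is unlikely
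to be affected by the damage, so the loss is nearly unbiased. Finding a
minimizer, however, requires the whole description.

\subsection{Our contributions}

In Section~\ref{sec:stab} we define stability for a random loss and show that
a stable loss can be made exactly unbiased by changing it with small
probability. In Section~\ref{sec:trees} we construct stable losses that hide
the minimizer of a convex risk from any prescribed number of examples. The
construction works in every domain that contains what we call a sparse tree.

Section~\ref{sec:general} proves the main result, Theorem~\ref{thm:main}. A
family of domains and norms is learnable under a convex risk if and only if it
is online learnable. No symmetry or regularity is assumed, and the domain need
not be a ball of the norm. For the balls of a Banach space, learnability is
equivalent to superreflexivity. In that case mirror descent converges at a
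polynomial rate whenever any learner converges at all.

The equivalence is qualitative, and Section~\ref{sec:monotone} shows that it
cannot preserve sample complexity even up to a polynomial. For monotone
vectors and a fixed accuracy $\epsilon\le1/16$, the number of examples needed
is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Assumption & Learner & Sample complexity\\
\hline
every loss is convex & arbitrary & $O(1)$\\
the risk is convex & arbitrary & $(\log\log d)^{\Theta(1)}$\\
the risk is convex & one gradient per example & $(\log d)^{1-o(1)}$\\
\hline
\end{tabular}
\end{center}
Our contribution here is the middle row. We include short proofs of the other
two for comparison. Together they show that the two formulations of stochastic
convex optimization have different learnable families.

\subsection{Related work}

The closest work is Sridharan's thesis~\cite[Chapter~8]{Sridharan12}, which
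studies when stochastic mirror descent is optimal among all learners. Its
upper bounds are governed by martingale type, through the universality of
online mirror descent~\cite{SST11}. Its lower bounds use linear losses and are
governed by Rademacher type. The two notions differ in general, and the bounds
are matched there under additional assumptions on the geometry. The thesis
treats convex losses, but both bounds carry over to a convex risk. We close
the resulting gap, at the level of learnability, for a convex risk. We know of
no earlier lower bound against all learners in this model that goes beyond the
difficulty of linear losses.

Several papers show that particular learners fail. Empirical risk minimization
can overfit with convex losses~\cite{SSSS10,Feldman16,BL26}, and Carmon, Livni
and Yehudayoff~\cite{CLY23} bound its sample complexity for general norms.
Kale, Sekhari and Sridharan~\cite{KSS21} work with a convex risk, as we do,
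and show that regularized empirical risk minimization can fail for any
regularizer. Stochastic gradient or mirror descent solves the hard instances
of these papers. Oracle lower bounds~\cite{NY83,ABRW12} restrict the number of
queries. Lower bounds for adaptive data analysis~\cite{HU14} allow reuse of
the sample, but rely on queries that the learner cannot see in advance.

Our theorem has the same shape as the result of Alon, Livni, Malliaris and
Moran~\cite{ALMM19} that private learning implies online learning. Like their
proof, ours passes through thresholds and Ramsey's theorem, although our
learner is under no constraint such as privacy. We also borrow the staircase
function of Nemirovski and Yudin~\cite{NY83}, the triangular systems of
James~\cite{James72}, the alternation argument for indiscernible sequences
from model theory~\cite[Chapter~2]{Simon15}, and the recursion in Savitch's
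theorem~\cite{Savitch70}.

\section{Stability of randomized losses}\label{sec:stab}

A \emph{geometry} is a compact convex set $W\subset\R^d$ with nonempty
interior, together with a norm $\|\cdot\|$ in which $W$ has diameter at
most~$1$. Lipschitz constants refer to this norm, and $\|\cdot\|_*$ is its
dual. An example $z$ is a $1$-Lipschitz function $f(\cdot\,;z)\colon W\to\R$.
A distribution $\cD$ over examples is \emph{admissible} if its risk
\[
R[w]=\E_{z\sim\cD}f(w;z)
\]
is finite and convex. A learner $A$ is a possibly randomized map from a sample
$S\sim\cD^n$ to $W$. The minimax excess risk is
\[
\cE_n(W)=\inf_A\ \sup_{\cD\text{ admissible}}\
\Bigl(\E R[A(S)]-\min_{w\in W}R[w]\Bigr).
\]

In the online game, a player picks $w_t\in W$ and then sees a vector $g_t$
with $\|g_t\|_*\le1$. We write $\cV_n(W)$ for the minimax value of the average
regret $\max_{w\in W}\frac1n\sum_{t=1}^n\langle g_t,w_t-w\rangle$.

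\begin{definition}
A family $\cW$ of geometries, of arbitrary dimensions, is \emph{learnable} if
$\sup_{W\in\cW}\cE_n(W)\to0$ as $n\to\infty$. It is \emph{online learnable} if
$\sup_{W\in\cW}\cV_n(W)\to0$.
\end{definition}

In the uniform stability of~\cite{BE02,HRS16}, the test point is fixed before
the algorithm draws its randomness. The next definition keeps that order of
quantifiers, with the model as the test point.

\begin{definition}
A random function $h\colon W\to\R$ with finitely many possible outcomes is an
\emph{$\eta$-stable copy} of a function $H\colon W\to\R$ if
\[
\sup_{w\in W}\P\{h(w)\ne H(w)\}\le\eta .
\]
\end{definition}

A stable copy can differ greatly from $H$ at points that depend on its
randomness. Its mean is close to $H$, but closeness does not preserve
convexity or concavity. The following theorem removes the bias. Debiasing by a
rare correction is a familiar device in simulation~\cite{RG15}. What matters
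here is that the correction remains Lipschitz.

\begin{theorem}[Stability gives unbiasedness]\label{thm:repair}
Let $H$ be $1$-Lipschitz, and let $h$ be an $\eta$-stable copy of $H$ that is
always $2$-Lipschitz, where $0<\eta\le1/3$. Then there is a random
$2$-Lipschitz function $\tilde h$, coupled with $h$, such that
$\E\tilde h(w)=H(w)$ for all $w\in W$, and $\tilde h$ is identical to $h$ with
probability at least $1-3\eta$.
\end{theorem}

\begin{proof}
We first show that the bias $b=H-\E h$ is $3\eta$-Lipschitz. Fix $w,w'\in W$
and let $e(t)=(H-h)(w+t(w'-w))$ for $t\in[0,1]$. This function is
$3\|w-w'\|$-Lipschitz, and its derivative vanishes at almost every point of
its zero set. Hence
\[
|e(1)-e(0)|\le3\|w-w'\|\int_0^1\mathbf 1[e(t)\ne0]\,dt .
\]
Taking expectations and using stability for each $t$ gives
$|b(w')-b(w)|\le3\eta\|w-w'\|$.

Put $p=3\eta$. Using an independent coin, let $\tilde h=h$ with probability
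$1-p$, and otherwise let
\[
\tilde h=H+\frac{1-p}{p}\,b .
\]
The latter function is $2$-Lipschitz, and
$\E\tilde h=(1-p)(H-b)+pH+(1-p)b=H$.
\end{proof}

\subsection{Properties of geometries}

We will use three kinds of configurations in $W$. All affine functions in the
following definitions are required to be $1$-Lipschitz.

\begin{definition}
Affine functions $b_1,\dots,b_D$ are \emph{$\alpha$-shattered} if for every
$\sigma\in\{\pm1\}^D$ some $w\in W$ satisfies $\sigma_tb_t(w)\ge\alpha$ for
all $t$.
\end{definition}

\begin{definition}
A \emph{ladder} of length $N$ and margin $\gamma$ consists of points
$w_0,\dots,w_N\in W$ and affine functions $a_1,\dots,a_N$ such that
$a_j(w_i)\le0$ for $i<j$ and $a_j(w_i)\ge\gamma$ for $i\ge j$.
\end{definition}

Consider the complete $B$-ary tree of depth $K$, where $B\ge2$. We write $|v|$
for the depth of a node $v$, and $\theta_0,\theta_1,\dots,\theta_K=\theta$ for
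the path from the root to a leaf $\theta$.

\begin{definition}\label{def:tree}
A \emph{sparse $(\gamma,K,B,M)$-tree} assigns an affine function $x_v$ to each
node $v$ other than the root, subject to two conditions. Put
$\tau=\gamma/(6K)$, and call $v$ \emph{active at $w$} if $|x_v(w)|>\tau$.
\begin{enumerate}
\item For every leaf $\theta$ there is $w_\theta\in W$ with
$x_{\theta_k}(w_\theta)\ge\gamma$ for $k=1,\dots,K$.
\item At every $w\in W$, at most $M$ nodes are active.
\end{enumerate}
\end{definition}

The next lemma collects the standard upper and lower bounds. Its proof is in
the appendix.

\begin{lemma}\label{lem:basic}
Let $W$ be a geometry.
\begin{enumerate}
\item Let $\alpha\in(0,1)$. Without knowing $\cD$, one can replace each loss
by a $1$-Lipschitz loss within uniform distance $\alpha$, and attach vectors
$G(w;z)$ with $\|G(w;z)\|_*\le1$, so that the following holds. For admissible
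$\cD$ the new risk is convex, and $\E_zG(w;z)$ is a subgradient of it at every
$w\in W$.
\item $\cE_n(W)\le\cV_n(W)$.
\item If some $D$ affine functions are $\alpha$-shattered, then
$\cE_n(W)\ge\alpha-n/D$.
\end{enumerate}
\end{lemma}

\section{Stability of blurred trees}\label{sec:trees}

Throughout this section, fix a sparse $(\gamma,K,B,M)$-tree in $W$. Define the
\emph{score} of a leaf $\theta$ by
\begin{equation}\label{eq:score}
H_\theta(w)=\min_{1\le k\le K}\bigl\{x_{\theta_k}(w)+2\tau k\bigr\}.
\end{equation}
It is concave and $1$-Lipschitz. Our risk will be $-H_\theta/2$ for a hidden
leaf $\theta$. Since $(2K+1)\tau\le\gamma/2$, we have
\begin{equation}\label{eq:gap}
H_\theta(w_\theta)\ge\gamma,\qquad
H_\theta(w)\le\gamma/2\quad\text{if $\theta$ is not active at $w$.}
\end{equation}
A successful learner therefore identifies a set of at most $M$ leaves that
contains $\theta$.

\subsection{Proof idea: Hiding a path from a sample}

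Give every internal node a pointer to one of its children, so that the
pointers lead from the root to $\theta$. An example reveals most of the
pointers. With a small probability $q$, it \emph{blurs} a pointer by listing
it among many decoys. If $K$ is of order $q^{-n}$, some pointer on the true
path is likely to be blurred in all $n$ examples. The learner then cannot find
$\theta$.

Evaluating $H_\theta$ at a fixed point $w$ takes much less information. The
increasing offsets in~\eqref{eq:score} make every inactive node on the path
irrelevant except the first. The active nodes are few, so sparse random lists
are unlikely to lead to any that lie off the path. The lists thus act as a
filter with rare false positives, much like a Bloom filter~\cite{Bloom70}. It
turns out that only one pointer has to be read exactly, and it is blurred with
probability $q$.

The main difficulty is to carry out this evaluation with a bounded Lipschitz
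constant. Testing whether a node is active is discontinuous, and smoothing the
test at scale $\tau$ would cost a factor of order $K$. We avoid the test by
using only maxima, minima and a single sum of two variable terms.

\subsection{Expansion properties of the blurred score}

Let $T$ be a nonempty union of root-to-leaf paths. Define
\begin{align}
U_T(w)&=\max_{\theta'\text{ a leaf of }T}H_{\theta'}(w),\notag\\
h_T(w)&=\min\Bigl\{U_T(w),\
\min_{v\in T,\ |v|\ge1}\bigl[x_v(w)+\max\{2\tau|v|,\ U_T(w)+\tau\}\bigr]\Bigr\}.
\label{eq:h}
\end{align}
Maxima and minima do not increase Lipschitz constants. Hence $U_T$ is
$1$-Lipschitz and $h_T$ is $2$-Lipschitz, regardless of the size of $T$.

\begin{lemma}\label{lem:agree}
Let $\theta$ be a leaf of $T$ and let $w\in W$. Let $j$ be the smallest
$k\ge1$ with $x_{\theta_k}(w)\le\tau$, or $j=K+1$ if there is none. Suppose
that
\begin{enumerate}
\item[(a)] no node of $T$ off the path to $\theta$ is active at $w$, and
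\item[(b)] if $j\le K$, then $\theta_j$ is the only child of $\theta_{j-1}$
in $T$.
\end{enumerate}
Then $h_T(w)=H_\theta(w)$.
\end{lemma}

\begin{proof}
We drop the argument $w$ and write $y_k=x_{\theta_k}+2\tau k$, so that
$H_\theta=\min_ky_k$.

Since $\theta$ is a leaf of $T$, we have $U_T\ge H_\theta$. The bracket
in~\eqref{eq:h} is at least $y_k$ when $v=\theta_k$. When $v$ is off the path,
(a) shows that it is at least $-\tau+U_T+\tau=U_T$. Thus $h_T\ge H_\theta$.

It remains to prove $h_T\le y_k$ for each $k$. Suppose first that $k<j$. A
leaf $\theta'$ of $T$ with $\theta'_k=\theta_k$ has $H_{\theta'}\le y_k$. For
any other leaf of $T$ the node $\theta'_k$ is inactive, so
$H_{\theta'}\le\tau+2\tau k<y_k$. Therefore $h_T\le U_T\le y_k$.

Now let $j\le K$. By (b), a leaf $\theta'$ of $T$ with $\theta'_j\ne\theta_j$
also has $\theta'_{j-1}\ne\theta_{j-1}$. In that case $j\ge2$, and (a) gives
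$H_{\theta'}\le\tau+2\tau(j-1)$. Consequently
\begin{equation}\label{eq:U}
U_T\le\max\{y_j,\ 2\tau j-\tau\}\le2\tau j+\tau .
\end{equation}
Take $k=j$. If $U_T\le y_j$ we are done. Otherwise~\eqref{eq:U} gives
$U_T+\tau\le2\tau j$, and the bracket for $v=\theta_j$ equals $y_j$. Finally,
if $k>j$, then~\eqref{eq:U} gives $U_T+\tau\le2\tau k$, and the bracket for
$v=\theta_k$ equals $y_k$.
\end{proof}

\subsection{Random blurring}

A \emph{pointer table} $\pi$ assigns a child $\pi(u)$ to every internal node
$u$. Let $\theta$ be the leaf reached from the root by following $\pi$. Given
$\pi$ and $q\in(0,1)$, we draw a list $L(u)$ of children independently for
every internal node $u$.
\begin{itemize}
\item With probability $1-q$, set $L(u)=\{\pi(u)\}$.
\item With probability $q$, the node $u$ is \emph{blurred}. Then $L(u)$
contains $\pi(u)$, and it contains each other child independently with
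probability $1/M$.
\end{itemize}
Let $T$ be the set of nodes reachable from the root through the lists. It is a
union of root-to-leaf paths, and it contains $\theta$.

\begin{lemma}\label{lem:stable}
For every $\pi$, the function $h_T$ is a $2q$-stable copy of $H_\theta$.
\end{lemma}

\begin{proof}
Fix $w$. This fixes the active nodes and the index $j$ of
Lemma~\ref{lem:agree}. Condition (b) can fail only if $\theta_{j-1}$ is
blurred, which has probability $q$. A node $v$ off the true path belongs to
$T$ only if the first off-path node on the way to $v$ is listed by its parent.
That has probability $q/M$. There are at most $M$ active nodes, so (a) fails
with probability at most $q$.
\end{proof}

\subsection{A lower bound for all learners}

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $0<q\le1/(48n)$. Suppose that $W$ contains a sparse
$(\gamma,K,B,M)$-tree with
\[
K\ge3q^{-n}\qquad\text{and}\qquad B\ge16M^{n+1}+1 .
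\]
Then for every learner $A$ there is an admissible distribution under which
\[
\P\Bigl\{R[A(S)]-\min_{w}R[w]\ge\gamma/4\Bigr\}\ge5/8 .
\]
In particular, $\cE_n(W)\ge5\gamma/32$.
\end{theorem}

\begin{proof}
For each table $\pi$, apply Theorem~\ref{thm:repair} to $H_\theta$ and $h_T$
with $\eta=2q$. Let $\cD_\pi$ be the law of $-\tilde h/2$. Its examples are
$1$-Lipschitz and its risk is $-H_\theta/2$, so it is admissible.

Draw $\pi$ uniformly at random, and then draw $n$ independent list systems
$L_1,\dots,L_n$ given $\pi$. They define trees $T_1,\dots,T_n$. We couple two
runs of $A$ with the same internal randomness. The first receives the
functions $-\tilde h_i/2$, which form a sample from $\cD_\pi$, and outputs
$\hat w$. The second receives the functions $-h_{T_i}/2$ and outputs
$\hat w'$. By Theorem~\ref{thm:repair},
\begin{equation}\label{eq:one}
\P\{\hat w\ne\hat w'\}\le6qn\le1/8 .
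\end{equation}

Let $I(u)=\bigcap_{i}L_i(u)$, and call $u$ \emph{ambiguous} if $|I(u)|\ge8M$.
Condition on $\pi$. A node is blurred in all $n$ systems with probability
$q^n$. In that event $|I(u)|-1$ is binomial with mean
$\mu=(B-1)M^{-n}\ge16M$. By Chebyshev's inequality it is below $\mu/2$ with
probability at most $4/\mu\le1/4$. Different nodes are independent, so
\begin{equation}\label{eq:two}
\P\{\theta\text{ has no ambiguous ancestor}\}
\le\bigl(1-\tfrac34q^n\bigr)^K\le e^{-9/4}<1/8 .
\end{equation}

Next condition on all the lists and on the randomness of $A$, but not on
$\pi$. This fixes $\hat w'$. The probability that $L_i(u)=L$ given $\pi(u)=c$
is zero for $c\notin L$, and for $c\in L$ it equals
\[
(1-q)\mathbf 1[|L|=1]+qM^{-(|L|-1)}(1-1/M)^{B-|L|},
\]
which does not depend on $c$. The pointers are therefore conditionally
independent, and $\pi(u)$ is uniform on $I(u)$. It follows that any given leaf
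with an ambiguous ancestor equals $\theta$ with conditional probability at
most $1/(8M)$. At most $M$ leaves are active at $\hat w'$. Hence
\begin{equation}\label{eq:three}
\P\{\theta\text{ has an ambiguous ancestor and is active at }\hat w'\}\le1/8 .
\end{equation}

By \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}, the leaf $\theta$ is
inactive at $\hat w$ with probability at least $5/8$. The same then holds for
some fixed $\pi$. On this event~\eqref{eq:gap} shows that the excess risk is
at least $\gamma/4$.
\end{proof}

The noise in this construction is rare. At each fixed $w$ we have
$f(w;z)=R[w]$ with probability at least $1-8q$. Given a large enough tree, $q$
can be taken arbitrarily small without weakening the conclusion.

\section{Learnability in general geometries}\label{sec:general}

Theorem~\ref{thm:lower} needs a tree whose branching $B$ is much larger than
its sparsity $M$. We now show that such trees exist whenever online learning
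fails and linear losses do not already prevent learning.

\begin{theorem}\label{thm:main}
For every family $\cW$ of geometries, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cW$ is learnable.
\item[(ii)] $\cW$ is online learnable.
\item[(iii)] For every $\gamma>0$, the lengths of the ladders of margin
$\gamma$ in members of $\cW$ are bounded.
\end{enumerate}
\end{theorem}

\paragraph{From regret to ladders.}
The passage from large regret to long ladders follows known lines, and we give
the proof in the appendix.

\begin{lemma}\label{lem:ladder}
If $\cW$ is not online learnable, then for some $\gamma>0$ its members contain
arbitrarily long ladders of margin $\gamma$.
\end{lemma}

\paragraph{From ladders to sparse trees.}
Traverse the $B$-ary tree of depth $K$ depth first. Let $l_v<r_v$ be the times
at which a node $v$ other than the root is entered and left. These times are
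distinct integers in $\{1,\dots,4B^K\}$. Nodes of equal depth have disjoint
intervals $[l_v,r_v]$, and
\begin{equation}\label{eq:nested}
l_{\theta_k}\le l_\theta<r_{\theta_k}
\qquad\text{for every leaf $\theta$ and $1\le k\le K$.}
\end{equation}
The important feature of the next lemma is that $M$ is chosen before $B$.

\begin{lemma}\label{lem:ramsey}
Let $\gamma>0$, let $K,D\ge1$ be integers, and put $\tau=\gamma/(6K)$. There
is an integer $M$ such that for every $B\ge2$ there is an $N$ with the
following property. If a geometry contains a ladder of length $N$ and margin
$2\gamma$, and no $D$ affine functions on it are $\tau/2$-shattered, then it
contains a sparse $(\gamma,K,B,M)$-tree.
\end{lemma}

\begin{proof}
Each $a_j$ in the ladder vanishes somewhere on $W$, so $|a_j|\le1$ on $W$. The
integers $\beta_j(w)=\lfloor a_j(w)/\tau\rfloor$ thus lie in a fixed set of at
most $J=\lceil2/\tau\rceil+2$ values. Set $M=KDJ^2$.

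Color each tuple $j_1<\dots<j_D$ by its set of patterns
\[
\bigl\{(\beta_{j_1}(w),\dots,\beta_{j_D}(w)):w\in W\bigr\}.
\]
There are at most $2^{J^D}$ colors. If $N$ is large enough in terms of $J$,
$D$, $B$ and $K$, Ramsey's theorem gives $\max\{D,4B^K\}$ indices all of whose
$D$-tuples have the same color. Keep only these indices and renumber them in
order. What remains is still a ladder. Define
\[
x_v=\tfrac12(a_{l_v}-a_{r_v}),\qquad w_\theta=w_{l_\theta}.
\]
Each $x_v$ is affine and $1$-Lipschitz, and~\eqref{eq:nested} gives
$x_{\theta_k}(w_\theta)\ge\gamma$.

Suppose that more than $M$ nodes are active at some $w$. By the pigeonhole
principle, $D$ of them have the same depth and the same pair
$(\beta_{l_v}(w),\beta_{r_v}(w))$. An active node has
$|a_{l_v}(w)-a_{r_v}(w)|>2\tau$, so the entries of this pair are, in some
order, integers $c$ and $c'\ge c+2$. The $D$ intervals are disjoint. By
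selecting one endpoint from each, we obtain an increasing $D$-tuple on which
$w$ produces any desired pattern in $\{c,c'\}^D$.

All tuples have the same color, so each of these patterns also occurs on the
tuple $(1,\dots,D)$ at some point of $W$. Now $\beta_t=c$ implies
$a_t<(c+1)\tau$, and $\beta_t=c'$ implies $a_t\ge(c+2)\tau$. The functions
$a_t-(c+\frac32)\tau$ for $t\le D$ are therefore $\tau/2$-shattered, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:basic}(2) shows that (ii) implies (i), and
Lemma~\ref{lem:ladder} shows that (iii) implies (ii). Suppose that (i) holds
and that members of $\cW$ contain arbitrarily long ladders of margin
$2\gamma$.

Fix any $n$. Set $q=1/(48n)$, $K=3q^{-n}$ and $\tau=\gamma/(6K)$. By (i) there
is an $n'$ with $\cE_{n'}(W)<\tau/4$ for all $W\in\cW$. Let
$D=\lceil4n'/\tau\rceil$. By Lemma~\ref{lem:basic}(3), no member of $\cW$ has
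$D$ affine functions that are $\tau/2$-shattered. Take $M$ from
Lemma~\ref{lem:ramsey} and let $B=16M^{n+1}+1$. A member $W$ with a long
enough ladder contains a sparse $(\gamma,K,B,M)$-tree, and
Theorem~\ref{thm:lower} gives $\cE_n(W)\ge5\gamma/32$. Since $n$ was
arbitrary, this contradicts (i).
\end{proof}

\paragraph{Banach spaces.}
When the domain is a ball of the norm, the theorem becomes a dichotomy between
a polynomial rate and no rate.

\begin{corollary}
Let $X$ be a real Banach space, and let $\cW$ consist of the balls of radius
$1/2$ in its finite-dimensional subspaces. If $X$ is superreflexive, then one
pass of mirror descent has excess risk $O(n^{-c})$ on $\cW$ for some $c>0$.
Otherwise $\cW$ is not learnable.
\end{corollary}

\begin{proof}
A superreflexive space has an equivalent norm whose modulus of convexity is of
power type $p$ for some finite $p\ge2$~\cite{Pisier75}. Mirror descent with
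the $p$th power of that norm has average regret $O(n^{-1/p})$ in every
subspace~\cite{SST11}. The conversion in the proof of
Lemma~\ref{lem:basic}(2) gives the first claim.

If $X$ is not superreflexive, James's criterion~\cite{James72} (see also
\cite[Chapter~11]{Pisier16}) provides, for every $N$, vectors $y_1,\dots,y_N$
and linear functionals $a_1,\dots,a_N$ of norm at most $1$ such that
$a_j(y_i)=\frac12\mathbf 1[j\le i]$. With $w_0=0$ and $w_i=y_i/2$, this is a
ladder of margin $1/4$. So condition (iii) fails.
\end{proof}

\section{Risk minimization over monotone vectors}\label{sec:monotone}

We now work out explicit bounds for
\[
W_d=\{w\in\R^d:0\le w(1)\le\dots\le w(d)\le1\}
\]
with the maximum norm. This set is the convex hull of the step vectors
$s_0,\dots,s_d$, where $s_t(j)=\mathbf 1[j>t]$. It can also be viewed as the
set of distribution functions on $d+1$ ordered points, with the Kolmogorov
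distance. Let $n_d(\epsilon)$ be the least $n\ge1$ with
$\cE_n(W_d)\le\epsilon$. Logarithms in this section are to base $2$.

\begin{theorem}\label{thm:monotone}
There are absolute constants $c,C>0$ such that for all $d\ge16$ and
$0<\epsilon\le1/16$,
\[
c\,\frac{\log\log d}{\log\log\log d}\ \le\ n_d(\epsilon)\ \le\
(\log\log d)^{C/\epsilon}.
\]
\end{theorem}

\subsection{The lower bound}\label{sec:monlower}

Ramsey's theorem is not needed here. If $d\ge4B^K$, let
\begin{equation}\label{eq:montree}
x_v(w)=\tfrac12\bigl(w(r_v)-w(l_v)\bigr),\qquad w_\theta=s_{l_\theta}.
\end{equation}
By~\eqref{eq:nested}, the first condition of Definition~\ref{def:tree} holds
with $\gamma=1/2$, so that $\tau=1/(12K)$. Across the interval of an active
node, $w$ increases by more than $1/(6K)$. Hence at most $6K$ nodes of each
depth are active, and we have a sparse $(1/2,K,B,6K^2)$-tree.

Take $K=3(48n)^n$ and $B=16(6K^2)^{n+1}+1$. Theorem~\ref{thm:lower} gives
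$\cE_n(W_d)\ge5/64>1/16$ whenever $d\ge4B^K$. Since
$\log\log(4B^K)=O(n\log(2n))$, the lower bound in Theorem~\ref{thm:monotone}
follows.

\subsection{The upper bound}

The learner locates the jumps of a near-optimal vector by binary search. Fresh
data at every step would cost about $\log d$ batches. We arrange the search so
that it reuses a few batches, while every query whose answer matters is
independent of the batch that answers it.

Let $m=\lceil8/\epsilon\rceil$. By Lemma~\ref{lem:basic}(1), at a cost of
$1/m$ in excess risk, we may assume that examples supply unbiased subgradients
with $\|G(w;z)\|_1\le1$. For $P\subseteq\{0,\dots,d\}$, let $\mathcal N(P)$ be
the set of averages of $m$ vectors $s_t$ with $t\in P$, with repetitions
allowed. Every $w=\sum_{t\in P}\mu_ts_t$, where $\mu$ is a distribution on
$P$, is within distance $1/m$ of $\mathcal N(P)$. Indeed, averaging the steps
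at the $i/m$-quantiles of $\mu$ for $i=1,\dots,m$ rounds each coordinate of
$w$ down to a multiple of $1/m$.

For the analysis, fix an average $w^\circ$ of $m$ step vectors with
$R[w^\circ]\le\min R+1/m$. Let $\Theta$ be the set of their indices, so that
$|\Theta|\le m$. Call $w$ \emph{good} if $R[w]\le\min R+4/m$. All sets $P$
below contain $0$ and $d$. A \emph{gap} of $P$ is a maximal nonempty interval
of integers in $\{0,\dots,d\}\setminus P$.

We construct routines $A_1,\dots,A_{m+1}$. Given a set $P$ and a block of
examples, $A_r$ reports some gaps of $P$ and proposes some \emph{candidates}
in $W_d$. It \emph{succeeds} if some candidate is good, or if the reported
gaps together contain at least $r$ points of $\Theta$. With $n_0$ to be chosen
later, set
\[
\kappa=\lceil\log\log(d+1)\rceil,\qquad
\ell_r=m^{(3\kappa)^{r-1}},\qquad
\Lambda=\ell_{m+1},\qquad
\delta=(3\Lambda)^me^{-n_0/(2m^2)} .
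\]

\begin{lemma}\label{lem:locate}
For each $1\le r\le m+1$ there is a routine $A_r$ that uses
$(\kappa+1)^{r-1}n_0$ examples and returns at most $\ell_r$ gaps and at most
$\ell_r$ candidates. On any fixed $P$ with
$|P|\le3\Lambda-2\sum_{i<r}\ell_i^2$, it fails with probability at most
$2^{\kappa(r-1)}\delta$.
\end{lemma}

\begin{proof}
\emph{The routine $A_1$.} For each $w\in\mathcal N(P)$, let $\hat g(w)$ be the
average of $G(w;z)$ over the $n_0$ examples. For every distribution $\mu$ on
$P$, rounding gives a $w\in\mathcal N(P)$ with
$\langle\hat g(w),w-\sum_t\mu_ts_t\rangle\le1/m$. By the minimax theorem,
there is a distribution $\lambda$ on $\mathcal N(P)$ such that the function
\[
\phi(t)=\sum_w\lambda_w\langle\hat g(w),w-s_t\rangle,\qquad t=0,\dots,d,
\]
is at most $1/m$ on $P$. The routine proposes $\bar w=\sum_w\lambda_ww$ and
reports the gaps in which $\phi$ somewhere exceeds $2/m$. The total variation
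of $\phi$ is $\|\sum_w\lambda_w\hat g(w)\|_1\le1$, and each reported gap
contributes more than $2/m$ to it. So at most $m=\ell_1$ gaps are reported.

We have $|\mathcal N(P)|\le(3\Lambda)^m$. By Hoeffding's inequality, with
probability at least $1-\delta$,
\[
\langle\E_zG(w;z)-\hat g(w),\,w-w^\circ\rangle\le1/m
\qquad\text{for all }w\in\mathcal N(P).
\]
On this event, convexity gives
$R[\bar w]-R[w^\circ]\le\max_{t\in\Theta}\phi(t)+1/m$. If no point of $\Theta$
lies in a reported gap, then $\phi\le2/m$ on $\Theta$, and $\bar w$ is good.

\emph{From $A_r$ to $A_{r+1}$.} Split the examples into equal blocks numbered
$0,\dots,\kappa$. Arrange $\{0,\dots,d\}$ as the leaves of a dyadic tree of
depth $2^\kappa$, discarding empty nodes, and identify each node with its
interval of leaves. For a node $I$ whose depth is a multiple of $2^j$ and less
than $2^\kappa$, the procedure $\Search_j(I)$ returns some descendants $2^j$
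levels below $I$. For $j=0$ it returns the children of $I$. For $j\ge1$ it
does the following.
\begin{enumerate}
\item Form $\mathcal I=\bigcup_{J\in\Search_{j-1}(I)}\Search_{j-1}(J)$.
\item Call $A_r$, using block $j$, on the union of $P$ and the endpoints of
the intervals in $\mathcal I$.
\item Return the intervals in $\mathcal I$ that contain a gap reported by this
call.
\end{enumerate}
The routine $A_{r+1}$ calls $A_r$ on $P$ using block $0$, and then runs
$\Search_\kappa$ at the root. It proposes every candidate from every call. It
reports every gap of $P$ that contains a gap reported by some call.

Each search returns at most $\ell_r$ intervals. Hence
$|\mathcal I|\le\ell_r^2$, and step~2 adds at most $2\ell_r^2$ points to $P$,
as the induction hypothesis requires. The number $c_j$ of calls made by
$\Search_j$ satisfies $c_0=0$ and $c_j\le(\ell_r+1)c_{j-1}+1$. There are thus
at most $(\ell_r+1)^\kappa$ calls in total. They yield at most
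$\ell_r(\ell_r+1)^\kappa\le\ell_{r+1}$ gaps, and at most as many candidates.

\emph{The failure probability.} Let $\Theta_0$ be the set of points of
$\Theta$ in the gaps reported by the first call. Let $t_\star$ be its smallest
element, or $0$ if it is empty. The \emph{critical calls} are the first call
and the calls in step~2 of $\Search_j(I)$ with $t_\star\in I$. We regard these
as defined whether or not the recursion reaches them. Their number is
$1+\sum_{j=1}^\kappa2^{\kappa-j}=2^\kappa$. The input of a critical call that
uses block $j$ is determined by the blocks before $j$. Conditioning on those
blocks and taking a union bound, all critical calls succeed except with
probability at most $2^{\kappa r}\delta$.

Suppose that they all succeed but $A_{r+1}$ fails. Then no candidate is good,
and the final report contains at most $r$ points of $\Theta$. It follows that
$|\Theta_0|=r$, and that the gaps reported by each executed critical call meet
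$\Theta$ exactly in $\Theta_0$. In particular, one of them contains $t_\star$.

By induction on $j$, every executed $\Search_j(I)$ with $t_\star\in I$ returns
the descendant that contains $t_\star$. This is clear for $j=0$. For $j\ge1$,
two uses of the induction hypothesis place that descendant in $\mathcal I$.
Its endpoints belong to the input of the call in step~2, so it contains the
reported gap around $t_\star$ and is returned. For $j=\kappa$, however, the
descendant is the leaf $\{t_\star\}$. Then $t_\star$ belongs to the input of
the call and lies in no gap, a contradiction.
\end{proof}

To finish the proof of Theorem~\ref{thm:monotone}, run $A_{m+1}$ on
$P=\{0,d\}$. The size condition holds because
$\sum_{i\le m}\ell_i^2\le\ell_m^3\le\Lambda$. Since $|\Theta|\le m$, success
means that one of at most $\Lambda$ candidates is good. Output the candidate
with the smallest empirical risk on $n_0$ fresh examples. By Hoeffding's
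inequality, these examples estimate $R[w]-R[0]$ to within $1/m$ for all
candidates $w$, except with probability at most $\delta$.

Choose $n_0=O(m^3\log\Lambda)$ so that $(2^{\kappa m}+1)\delta\le1/m$. The
excess risk never exceeds $1$, so its expectation is at most $7/m$. With the
cost of Lemma~\ref{lem:basic}(1), it is at most $8/m\le\epsilon$. The number
of examples is $((\kappa+1)^m+1)n_0=\kappa^{O(m)}$, as claimed.

\subsection{Comparison with convex losses and with one pass}

When every loss is convex, stability can be used in its usual direction, and
the dependence on $d$ disappears. We use the stability of
bagging~\cite{SBW24}. Bagged empirical minimizers are used for robust
classification by Montasser~\cite{Montasser26}, with a leave-one-out analysis,
and by Hanneke and Shaeiri~\cite{HS26}.

\begin{proposition}
If every loss on $W_d$ is convex and $1$-Lipschitz, then some learner has
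expected excess risk at most $4/\sqrt{n+1}$.
\end{proposition}

\begin{proof}
The learner computes an empirical minimizer on each of the $2^n$ subsamples
and averages the results. For the analysis take $N=n+1$ examples and
independent uniform signs $\sigma_i$. Let $v_\sigma$ be the minimizer chosen
on $\{z_i:\sigma_i=1\}$, and let $v_i^\pm=\E_\sigma[v_\sigma\mid\sigma_i=\pm1]$.
Then $v_i^-$ is the learner's output on the sample without $z_i$, and
$v_i^+-v_i^-=2\E_\sigma[\sigma_iv_\sigma]$. Choose a coordinate $j_i$ and a
sign $c_i$ that attain the norm of this difference. We get
\[
\sum_i\|v_i^+-v_i^-\|_\infty
\le2\E_\sigma\max_{0\le t\le d}\sum_i\sigma_ic_is_t(j_i)\le4\sqrt N
\]
by Doob's inequality, since the inner sums are partial sums once the $j_i$ are
sorted. For a risk minimizer $w_\star$, convexity of each loss gives
\[
\sum_if(v_i^+;z_i)\le2\E_\sigma\sum_{i:\sigma_i=1}f(v_\sigma;z_i)
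\le\sum_if(w_\star;z_i).
\]
Thus $\sum_if(v_i^-;z_i)\le\sum_if(w_\star;z_i)+4\sqrt N$. Take expectations,
using that $v_i^-$ is independent of $z_i$, and divide by $N$.
\end{proof}

Exponential weights over the $d+1$ step vectors gives
$\cV_n(W_d)=O(\sqrt{\log d/n})$, so one pass over $O(\log d)$ examples reaches
any fixed accuracy. The usual oracle argument~\cite{NY83} shows that this is
nearly optimal for such methods.

\begin{proposition}
Suppose that a learner makes at most $n$ queries for a value and a subgradient
at points of $W_d$, and has expected excess risk at most $1/16$ on every
admissible distribution. Then $n=\Omega(\log d/\log\log d)$.
\end{proposition}

\begin{proof}
Let $K=n+1$ and $B=12K^2$, and suppose that $d\ge4B^K$. Use the
tree~\eqref{eq:montree}, draw $\theta$ uniformly, and let every example be
$-H_\theta$. The oracle takes its subgradient from the first minimizing term
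in~\eqref{eq:score}. Count the output as query number $K$.

Consider a second run in which query $t$ is answered using only the terms
$k\le t$. Its $t$th query depends on $\theta$ only through $\theta_{t-1}$, so
$\theta_t$ is active there with probability at most $6K/B$. With probability
at least $1/2$, this happens for no $t$. Since every $x_v$ is nonnegative on
$W_d$, the terms with $k>t$ then never attain the minimum at query $t$, and
the two runs coincide. By~\eqref{eq:gap}, the expected excess risk is at least
$1/8$. Hence $d<4B^K$, which gives the claim.
\end{proof}

\section{Future Work and Open Problems}

Theorem~\ref{thm:main} settles which families are learnable under a convex
risk. It does not determine their sample complexity.

\paragraph{Rates in general geometries.}
Our general lower bound inherits very large constants from Ramsey's theorem.
Section~\ref{sec:monotone} shows that neither the complexity of linear losses
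nor the online value describes $\cE_n(W)$. We do not know which quantity does.

\paragraph{Dependence on the accuracy.}
The exponent in Theorem~\ref{thm:monotone} is of order $1/\epsilon$ because
the recursion gains one jump at a time. It is open whether a polynomial in
$\log\log d$ and $1/\epsilon$ is enough.

\paragraph{Simple losses.}
Our hard losses are piecewise linear, but their descriptions are very long. It
would be useful to know which restrictions on the individual losses, weaker
than convexity, restore learnability in geometries that are not online
learnable.

\begin{thebibliography}{99}\small

\bibitem{ABRW12} A.~Agarwal, P.~L. Bartlett, P.~Ravikumar, and M.~J.
Wainwright. Information-theoretic lower bounds on the oracle complexity of
stochastic convex optimization. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem{ALMM19} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC
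learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem{Bloom70} B.~H. Bloom. Space/time trade-offs in hash coding with
allowable errors. \emph{Comm. ACM}, 13, 1970.

\bibitem{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization.
\emph{JMLR}, 2, 2002.

\bibitem{BL26} T.~Burla and R.~Livni. All ERMs can fail in stochastic convex
optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

\bibitem{CLY23} D.~Carmon, R.~Livni, and A.~Yehudayoff. The sample complexity
of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

\bibitem{Feldman16} V.~Feldman. Generalization of ERM in stochastic convex
optimization: The dimension strikes back. In \emph{NIPS}, 2016.

\bibitem{HS26} S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning
with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem{HRS16} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize
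better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
arXiv:1509.01240.

\bibitem{HU14} M.~Hardt and J.~Ullman. Preventing false discovery in
interactive data analysis is hard. In \emph{FOCS}, 2014.

\bibitem{James72} R.~C. James. Some self-dual properties of normed linear
spaces. In \emph{Symposium on Infinite Dimensional Topology}, Annals of
Mathematics Studies 69, 1972.

\bibitem{KSS21} S.~Kale, A.~Sekhari, and K.~Sridharan. SGD: The role of
implicit regularization, batch-size and multiple-epochs. In \emph{NeurIPS},
2021.

\bibitem{Montasser26} O.~Montasser. Bagging robustly learns VC classes with
linear sample complexity. arXiv:2608.13514, 2026.

\bibitem{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust
stochastic approximation approach to stochastic programming. \emph{SIAM J.
Optim.}, 19, 2009.

\bibitem{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method
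Efficiency in Optimization}. Wiley, 1983.

\bibitem{Pisier75} G.~Pisier. Martingales with values in uniformly convex
spaces. \emph{Israel J. Math.}, 20, 1975.

\bibitem{Pisier16} G.~Pisier. \emph{Martingales in Banach Spaces}. Cambridge
University Press, 2016.

\bibitem{RST15a} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via
sequential complexities. \emph{JMLR}, 16, 2015.

\bibitem{RST15b} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential
complexities and uniform martingale laws of large numbers. \emph{Probab.
Theory Related Fields}, 161, 2015.

\bibitem{RG15} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square
root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.

\bibitem{Savitch70} W.~J. Savitch. Relationships between nondeterministic and
deterministic tape complexities. \emph{J. Comput. System Sci.}, 4, 1970.

\bibitem{SSSS10} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan.
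Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.

\bibitem{Simon15} P.~Simon. \emph{A Guide to NIP Theories}. Cambridge
University Press, 2015.

\bibitem{SBW24} J.~A. Soloff, R.~F. Barber, and R.~Willett. Stability via
resampling: Statistical problems beyond the real line. arXiv:2405.09511, 2024.

\bibitem{SST11} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of
online mirror descent. In \emph{NIPS}, 2011.

\bibitem{Sridharan12} K.~Sridharan. \emph{Learning from an Optimization
Viewpoint}. PhD thesis, Toyota Technological Institute at Chicago.
arXiv:1204.4145, 2012.

\end{thebibliography}

\appendix

\section{Elementary properties of geometries}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(1) Let $Y$ be uniform on $W$, and set
\[
f_\alpha(w;z)=\E_Yf\bigl((1-\alpha)w+\alpha Y;z\bigr),\qquad
G(w;z)=(1-\alpha)\E_Y\nabla f\bigl((1-\alpha)w+\alpha Y;z\bigr).
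\]
The gradient exists almost everywhere by Rademacher's theorem, and
$\|G\|_*\le1$. The loss $f_\alpha$ is $1$-Lipschitz and within $\alpha$ of
$f$. Its risk is an average of convex functions.

By Fubini's theorem, for almost every interior point $y$, the loss is
differentiable at $y$ for $\cD$-almost every $z$. At such $y$, dominated
convergence shows that the directional derivatives of $R$ are given by
$\E_z\nabla f(y;z)$. This vector is therefore a subgradient of $R$. Apply the
subgradient inequality between $(1-\alpha)w+\alpha Y$ and
$(1-\alpha)w'+\alpha Y$, and average over $Y$.

(2) Run an online strategy on the vectors $g_t=G(w_t;z_t)$, and output the
average $\bar w$ of its plays. Let $R_\alpha$ be the risk of $f_\alpha$. Since
$w_t$ is independent of $z_t$, every fixed $w\in W$ satisfies
\[
\E R_\alpha[\bar w]-R_\alpha[w]\le\E\frac1n\sum_{t=1}^n\langle g_t,w_t-w\rangle .
\]
Hence $\cE_n(W)\le\cV_n(W)+2\alpha$, and we let $\alpha\to0$.

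(3) Each $b_t$ takes both signs on $W$, so $|b_t|\le1$ on $W$. Draw
$\sigma\in\{\pm1\}^D$ uniformly. An example is the function $-\sigma_tb_t$ for
a uniform index $t$, and we may reveal $t$ and $\sigma_t$ as well. The minimum
risk is at most $-\alpha$. Given the sample, the unseen signs are uniform and
independent of the output. At most $n$ indices are seen, so the expected risk
of the output is at least $-n/D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Let $\mathrm{fat}_\alpha(W)$ be the sequential fat-shattering dimension of $W$
viewed as a class of functions on the dual unit ball. It is the largest $h$
for which there are $1$-Lipschitz affine functions $b_u$, indexed by sign
strings $u$ of length less than $h$, such that for every $\sigma\in\{\pm1\}^h$
some $w\in W$ satisfies
\begin{equation}\label{eq:fat}
\sigma_t\,b_{\sigma_1\cdots\sigma_{t-1}}(w)\ge\alpha/2
\qquad\text{for }t=1,\dots,h .
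\end{equation}
After a translation we have $0\in W$, so the class takes values in $[-1,1]$.
The regret and covering bounds of Rakhlin, Sridharan and
Tewari~\cite{RST15a,RST15b} then give, for an absolute constant $C$ and all
$\alpha\in(0,1)$,
\[
\cV_n(W)\le C\left(\alpha+\sqrt{\frac{\mathrm{fat}_\alpha(W)\ln(2en/\alpha)}{n}}\right).
\]
Their player is randomized, but with linear losses it can play its mean. So if
$\cW$ is not online learnable, then $\mathrm{fat}_\alpha$ is unbounded on
$\cW$ for some $\alpha>0$.

Fix $N$, choose $r$ with $2^r>(1+8/\alpha)^N$, and take $W\in\cW$ with
$\mathrm{fat}_\alpha(W)\ge rN$. For a sign string $u$, let $C_u$ be the set of
points of $W$ that satisfy the constraints~\eqref{eq:fat} along $u$. These
sets are nonempty, compact, convex and nested. Two of them with distinct
strings of equal length are at distance at least $\alpha$.

Start with any $w_0\in W$ and the empty string $u_0$. Suppose that
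$w_0,\dots,w_{j-1}$ and $u_{j-1}$ have been chosen, where $j\le N$. The convex
hull $Q$ of these points has dimension less than $N$ and diameter at most $1$.
It therefore has an $\alpha/4$-net with fewer than $2^r$ points. Consider the
$2^r$ extensions $u$ of $u_{j-1}$ by $r$ signs. Each net point is at distance
less than $\alpha/2$ from at most one of the sets $C_u$. Hence some extension
$u_j$ has $C_{u_j}$ at distance at least $\alpha/2$ from the net, and at least
$\alpha/4$ from $Q$.

By the separation theorem, there is a $1$-Lipschitz affine function $a_j$ with
$a_j\le0$ on $Q$ and $a_j\ge\alpha/4$ on $C_{u_j}$. Pick any $w_j\in C_{u_j}$.
All later points also lie in $C_{u_j}$, so after $N$ steps we have a ladder of
length $N$ and margin $\alpha/4$.
\end{proof}

\end{document}
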